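# Promotion Cycles for Customers with Different Memories: An Approximation Scheme and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a seller whose customers compare today's price with the lowest price they have seen recently. When there is a single memory length ℓ, Baek, Ma and Mitrofanov showed that an "ℓ-up-1-down" price cycle maximizes long-run average gain. We allow any number of customer types with arbitrary memory lengths. Each type consults a bounded number of windows and has a known, nonnegative gain function that is weakly increasing in its reference prices.

Our main result is a polynomial-time approximation scheme. For every fixed accuracy, its running time is linear in the numbers of prices and types and polynomial in the longest memory. Unless P = NP there is no fully polynomial scheme, because two memory lengths already make the problem strongly NP-hard when the price ladder is part of the input. With one window per type, ℓ-up-1-down cycles lose a factor logarithmic in the longest memory in the worst case. The scheme also handles known time-varying gains, against a benchmark with slightly longer memories. Without that concession, the time-varying problem is APX-hard.

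## 1 Introduction

A deep discount raises sales today and makes the next discount less impressive. Baek, Ma and Mitrofanov [2025] observed this effect while deploying personalized coupons to 20 million customers. They proposed a model in which a customer's reference is the best offer of the last ℓ days, and they solved it exactly. Some optimal policy runs through distinct prices, holding each price increase for ℓ days and each price decrease for one day.

That solution needs a single, known value of ℓ. Their own data do not single one out. They report reference effects at 3, 4, 5 and 7 days, and the features of their deployed model include yesterday's coupon and the best coupons of the last 3, 7 and 28 days. Several memory lengths also arise when a customer's memory is uncertain, or when a whole segment receives the same promotion. The seller must then run frequent promotions for short memories without spoiling the rare promotions aimed at long memories.

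This paper shows that the exact theory breaks down once there is a second memory length, but that near-optimal cycles can be computed in polynomial time however many memory lengths there are.

### 1.1 Model and Results (details in Section 2)

**Model.** There are $n$ prices and $N$ customer types. Each type has $q$ memory lengths, all at most $L$, and its references are the lowest prices in the corresponding windows. Its gain is an arbitrary nonnegative function of these references and today's price, weakly increasing in each reference. We treat $q$ as a constant. The case $q=1$ covers every distribution of memory lengths. The case $q=2$ covers populations of "peak-end" customers, who remember both the best recent price and the last price.

**Approximation scheme.** For fixed $q$ and $\varepsilon$, we compute a cycle earning a $1-\varepsilon$ fraction of the optimal long-run average gain in time $nN\cdot L^{O(1)}$ (Theorem 2.3). The exponent depends only on $q$ and $\varepsilon$, and not on the number of distinct memory lengths.

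**Tightness.** The problem is strongly NP-hard for two single-window types with memory lengths $1$ and $\ell$ (Theorem 2.4). For single-window types, the worst-case fraction of the optimum earned by the best ℓ-up-1-down cycle is $\Theta(1/\log L)$, even if ℓ is chosen freely (Proposition 2.5).

### 1.2 Proof Technique (details in Section 3)

Inserting a day at the highest price never lowers a reference. This gives enough slack to align all windows with a calendar of nested blocks, after which only $O(\log L)$ running minima matter on any day. Dynamic programming then gives a quasi-polynomial scheme with $n^{O(\log L)}$ states.

The main step is to make this polynomial. We name each running minimum by the amount of gain that was given up to keep it high, instead of by its price. An exchange argument shows that the seller never needs to give up more than the future gain that depends on that minimum. Each unit of future gain depends on at most $q$ minima, so these amounts share one budget. As a result, all the minima together can be named with $O(\log L)$ bits, whatever the number of prices.

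### 1.3 Time-Varying Gains (details in Section 4)

Seasonality and changing promotional budgets make gains depend on the day. For a finite horizon with known gains, our algorithm earns a $1-\varepsilon$ fraction of the optimum for memories lengthened by a factor $1+\varepsilon$. This is a true approximation scheme when customers share a single-window gain function and longer memories are no more common than shorter ones. In general the time-varying problem has no approximation scheme unless P = NP.

### 1.4 Related Work

**Dynamic pricing with reference effects.** Much of this literature smooths past prices exponentially, which gives a one-dimensional state [Popescu and Wu, 2007; Chen et al., 2017]. Nasiry and Popescu [2011] study anchoring on the lowest and the latest price. Cohen et al. [2020] handle general bounded-memory demand in time exponential in the memory, and prove NP-hardness for general demand.

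The closest works are Baek et al. [2025], whose model we extend, and Cohen-Hillel et al. [2023]. The latter study bounded-memory peak-end demand. They compute the best high-low policy for one item, give conditions for its optimality and bounds on its loss, and prove strong NP-hardness with multiple items. Our guarantee compares with all policies under arbitrary nonnegative monotone gains, and our hardness result needs only one item with stationary demand. We know of no earlier polynomial-time constant-factor guarantee for arbitrarily many memory lengths.

**Other models of repeated engagement.** Heterogeneous *patience* admits exact polynomial-time algorithms [Besbes and Lobel, 2015; Lobel, 2020], in contrast to heterogeneous memory. Example 2.2 below resembles the nested sales found there. In recharging bandits and their extensions [Kleinberg and Immorlica, 2018; Foussoul et al., 2023], an action's payoff depends on that action's own history. Here a low price affects the payoffs of all prices, at all time scales.

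**Techniques.** Our reduction combines shifting [Hochbaum and Maass, 1985], time stretching [Afrati et al., 1999] and geometric summaries of sliding windows [Datar et al., 2002]. Trimming a dynamic program goes back to Ibarra and Kim [1975]. Chekuri and Khanna [2005] enumerate logarithmically many rounded values with a bounded sum in polynomial time. What we add is the encoding of a stack of minima by forgone gain, and the exchange argument that keeps the encoding short.

## 2 Model and Results

### 2.1 Model and MDP Formulation

**Model.** Let $\mathcal P$ be a set of $n$ prices with largest element $\bar p$. The seller offers $p_0,p_1,\ldots\in\mathcal P$, and we set $p_t=\bar p$ for $t<0$. The reference for memory length $\ell$ on day $t$ is
$$r_t(\ell)=\min\{p_{t-\ell},\ldots,p_{t-1}\}.$$
Type $i\in\{1,\ldots,N\}$ has memory lengths $\ell_{i1},\ldots,\ell_{iq}\in\{1,\ldots,L\}$, not necessarily distinct. The seller's gain on day $t$ is
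$$\sum_{i=1}^N g_i\big(r_t(\ell_{i1}),\ldots,r_t(\ell_{iq}),p_t\big). \tag{1}$$

**Definition 2.1.** A *gain function* is a map $g:\mathcal P^q\times\mathcal P\to\mathbb Q_{\ge0}$ that is *reference-monotone*, meaning weakly increasing in each of its first $q$ arguments.

Every $g_i$ is a gain function in this sense. Its dependence on today's price is unrestricted. The model of Baek et al. is the case $N=q=1$, except that we require nonnegativity so that approximation ratios are meaningful.

**MDP formulation.** The last $L$ prices form the state of a finite deterministic MDP in which every state is reachable. The optimal long-run average of (1), denoted $\mathsf{OPT}$, is therefore attained by repeating a finite price cycle [Puterman, 2014]. The *value* of a cycle is its long-run average gain.

The state can be reduced to $(r_t(1),\ldots,r_t(L))$, which takes $\binom{L+n-1}{L}$ values. The problem is thus polynomial if $n$ or $L$ is fixed, and our interest is in instances where both grow. As good cycles can have length of order $L$, "polynomial time" always allows polynomial dependence on $L$.

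### 2.2 Approximability of Optimal Cycles

An *ℓ-up-1-down* cycle visits distinct prices in some cyclic order. It offers a price ℓ times in a row if that price exceeds the preceding one, and once otherwise. Baek et al. [2025, Theorem 4.5] prove that such a cycle is optimal when $N=q=1$ and the memory length is ℓ. With several memory lengths, a price may need to recur within the cycle.

**Example 2.2.** Let $\mathcal P=\{1,2,3,4\}$. For $j=1,2,3$, type $j$ has memory length $2^j-1$. It yields $2^j$ if the price is $4-j$ and strictly below its reference, and yields zero otherwise. The cycle $43424341$ has value $(2+4+2+8)/8=2$. An ℓ-up-1-down cycle earns from type $j$ at most once per period, and only if its period is at least $2^j$. Its value is therefore at most $7/4$.

**Theorem 2.3.** *Fix $q\ge1$ and $\varepsilon\in(0,1/2]$. Given nonnegative reference-monotone gain functions, a deterministic algorithm finds a cycle of length $O(L)$ and value at least $(1-\varepsilon)\mathsf{OPT}$. It uses $O(nNL^{C})$ arithmetic operations and gain evaluations, where $C=(q/\varepsilon)^{O(q/\varepsilon)}$ and the hidden constants depend only on $q$ and $\varepsilon$.*

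The next two results show that the approximation is unavoidable, and that the single-memory solution does not provide it.

**Theorem 2.4 (proven in Appendix A).** *With $\mathcal P$ and $\ell$ part of the input, computing $\mathsf{OPT}$ is strongly NP-hard for $q=1$ and two types with memory lengths $1$ and $\ell$. This case has no fully polynomial-time approximation scheme unless P = NP.*

Adding the two gain functions gives the same conclusion for a single peak-end customer.

**Proposition 2.5 (proven in Appendix B).** *Let $q=1$. For some ℓ, there is an ℓ-up-1-down cycle of value at least $\mathsf{OPT}/(2+2\lceil\log_2L\rceil)$. Whenever $L+1$ is a power of two, there is an instance in which every ℓ-up-1-down cycle, for every ℓ, has value at most $4\,\mathsf{OPT}/\log_2(L+1)$.*

## 3 Proof of Theorem 2.3

Subsection 3.1 reduces the problem to a finite one whose windows follow a calendar. Subsection 3.2 gives an algorithm for that problem, and Subsection 3.3 analyzes it.

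A *word* is a finite price sequence $u=u_0u_1\cdots$. For $x<t$ we write
$$m_u(x,t)=\min\{u_x,\ldots,u_{t-1}\}.$$
Throughout, $k=\lceil 10q/\varepsilon\rceil$.

### 3.1 Reduction to Calendar Problems

**Definition 3.1.** A *calendar* is a sequence $1=s_0<s_1<\cdots<s_D=T$ in which each ratio $s_{j+1}/s_j$ is an integer at most $R$. For $1\le j\le D$, the *level-$j$ blocks* partition the days $\{0,\ldots,T-1\}$ into consecutive intervals of length $s_j$.

The *home* $B(x)$ of a day $x>0$ is the smallest block that contains $x$ and does not begin at $x$. The home of day $0$ is the set of all days. Day $x$ is *live at $t$* if $x\le t$ and $t\in B(x)$. We put $K=RD$.

Homes are intervals, so a day $x$ that is live at $t$ is live at every day from $x$ to $t$.

**Lemma 3.2.** *If $x<x'$ are both live at $t$, then $B(x')\subseteq B(x)$. At most $K$ days are live at $t$.*

*Proof.* The block $B(x)$ contains $x'$ and does not begin at $x'$. This gives the first claim. A positive day whose home has level $j$ is a multiple of $s_{j-1}$ and is not the first day of its home. Each block is therefore the home of at most $R-1$ positive days. Only $D$ blocks contain $t$, so at most $1+(R-1)D\le K$ days are live at $t$. ∎

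**Definition 3.3.** A *calendar problem* consists of a calendar and a finite set of *terms*. A term $\tau$ has a day $t_\tau$, a gain function $g_\tau$, and *anchors* $x_1,\ldots,x_q<t_\tau$ that are live at $t_\tau$. On a word $u$ it earns
$$g_\tau\big(m_u(x_1,t_\tau),\ldots,m_u(x_q,t_\tau),u_{t_\tau}\big).$$
For a word $u$ of length $t\le T$, let $F(u)$ be the total earned by the terms with $t_\tau<t$. The goal is to find a word of length $T$ maximizing $F$. The maximum is denoted $F^*$.

**Constructing the calendar.** Put $R=k^k$. For an *offset* $a\in\{1,\ldots,k\}$, let $s_0=1$ and $s_j=k^aR^{j-1}$ for $j\ge1$. Let $D$ be the least index with $s_D\ge kL$. Then
$$kL\le T<RkL,\qquad D<2+\log_RL. \tag{2}$$

Call a memory length $\ell\le L$ *good* if there is no $j\ge1$ with $s_j/k<\ell<ks_j$. The *level* of a good $\ell$ is the index $j<D$ with $s_j\le\ell<s_{j+1}$. It satisfies
$$k\ell\le s_{j+1},\qquad\text{and}\qquad \ell\ge ks_j\ \text{ if } j\ge1. \tag{3}$$

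Day $t$ *fits* this $\ell$ if $(t\bmod s_{j+1})>\ell$. In that case we define
$$x(t,\ell)=s_j\lceil (t-\ell)/s_j\rceil,\qquad\text{so that}\qquad \ell-s_j+1\le t-x(t,\ell)\le\ell. \tag{4}$$
The day $x(t,\ell)$ is a multiple of $s_j$ and precedes $t$. It lies in the level-$(j+1)$ block of $t$ and is not the first day of that block. That block is therefore its home, and it is live at $t$.

We create one term for each pair $(t,i)$ such that all memory lengths of type $i$ are good and $t$ fits all of them. The term has day $t$, gain function $g_i$, and anchors $x(t,\ell_{i1}),\ldots,x(t,\ell_{iq})$.

**Lemma 3.4.**

1. *For some offset, $F^*\ge(1-4q/k)\,T\cdot\mathsf{OPT}$.*
2. *For every offset, a word $u$ of length $T$ can be padded into a cycle of length at most $(1+3/k)T$ that earns at least $F(u)$ per period.*

*Proof.* (1) A length $\ell$ fails to be good only if an integer at distance less than one from $\log_k\ell$ is congruent to $a$ modulo $k$. This excludes at most two offsets. Hence, for each type, all its lengths are good for at least a $1-2q/k$ fraction of the offsets. By (3), the fraction of days that do not fit a good $\ell$ is $(\ell+1)/s_{j+1}\le2/k$.

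Let $u$ consist of $T$ consecutive prices of a repeated optimal cycle, started at a uniformly random phase. Let $\gamma_i$ be the average gain from type $i$ in that cycle. By (4), the windows of a term $(t,i)$ lie inside the true windows, so the term earns at least $\gamma_i$ in expectation. The average of $F^*/T$ over the offsets is therefore at least
$$(1-2q/k)^2\sum_i\gamma_i\ge(1-4q/k)\mathsf{OPT}.$$

(2) Insert $\bar p$ before each of $u_0,u_{k-1},u_{2(k-1)},\ldots$, and repeat the resulting word. Since $T\ge k$, its length is $T+\lceil T/(k-1)\rceil\le(1+3/k)T$.

Any $k$ consecutive positions contain an inserted price. The $\ell$ positions preceding $u_t$ thus contain at most $\ell-\lfloor\ell/k\rfloor$ original prices. If $\ell$ is good and $t$ fits it, this number is at most $t-x(t,\ell)$. Indeed, at level $0$ we have $t-x(t,\ell)=\ell$. At level $j\ge1$ we have $\lfloor\ell/k\rfloor\ge s_j$ by (3), and (4) applies.

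The true reference is therefore at least $m_u(x(t,\ell),t)$. By monotonicity, the cycle earns at least as much as each term does. All other gains are nonnegative. ∎

### 3.2 The Algorithm

We now consider an arbitrary calendar problem. After $t$ days, the future depends only on the minima $m_u(x,t)$ for live days $x$. These minima increase with $x$, and we represent them as a stack.

**Example 3.5.** Take block lengths $10,100,1000$ and $t=342$. The live days before $t$ are
$$0,\ 100,\ 200,\ 300,\ 310,\ 320,\ 330,\ 340,\ 341.$$
Suppose their minima are $2,2,5,5,5,7,7,7,9$. We describe this by *cuts* $200,320,341,342$ and *floors* $2,5,7,9$. Offering price $6$ keeps the first two entries of the stack. It replaces the other two by one entry with cut $343$ and floor $6$.

Listing the floors directly would take up to $K\log_2n$ bits. We instead identify a floor by a unit of gain and by the number of units given up to obtain it.

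Let
$$U=\max_{t,p}\sum_{\tau:\,t_\tau=t}g_\tau(\bar p,\ldots,\bar p,p).$$
Offering $\bar p$ on all days but one shows $U\le F^*$, and monotonicity gives $F^*\le TU$. We may assume $U>0$. Define
$$E=\lfloor\log_2(2T^2)\rfloor,\qquad \delta_e=\frac{2^eU}{kKT}\quad(0\le e\le E),\qquad Q=2T(2+2qk^2)^K.$$

**Definition 3.6.** An *address* of day $t\ge1$ is a sequence of integer triples $((y_h,e_h,z_h))_{h=1}^m$ such that:

- the *cuts* $0<y_1<\cdots<y_m=t$ are live at $t$;
- $E\ge e_1\ge\cdots\ge e_m\ge0$;
- $z_h\ge0$ for all $h$, and $\prod_h(z_h+1)\le Q$.

We always put $y_0=0$. The only address of day $0$ is the empty sequence.

**Lemma 3.7.** *Each day has at most $S=8T^4\big(32(1+qk^2)^2\big)^K$ addresses.*

*Proof.* There are at most $2^K$ choices of cuts, and $m\le K$. Given $m$, the number of choices for $(e_h)$ is $\binom{m+E}{m}\le2^K\cdot2T^2$. The number of choices for $(z_h)$ is at most
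$$\sum_{z_1,\ldots,z_m\ge0}\frac{Q^2}{\prod_h(z_h+1)^2}=Q^2(\pi^2/6)^m\le2^KQ^2.$$
The product of these three bounds is $S$. ∎

The algorithm stores at most one word of length $t$ at each address $\sigma$ of day $t$. When it does so for $t\ge1$, it also records a price $\beta(\sigma)$. Every prefix of a filled address will have been filled earlier. For a given filled address, we write $\beta_h$ for the price recorded at its prefix of length $h$.

**Algorithm.** Store the empty word at the empty address. For $t=0,\ldots,T-2$, perform two steps.

1. **Extend.** For each word $u$ stored at an address $((y_h,e_h,z_h))_{h=1}^m$ of day $t$, and each $p\in\mathcal P$, form the *candidate* $up$. Let $h\in\{0,\ldots,m\}$ be the largest index such that $y_h$ is live at $t+1$ and either $h=0$ or $\beta_h\le p$. The candidate's *parent* is the prefix of length $h$ of the address. Its *floor* is $m_{up}(y_h,t+1)$.

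2. **Trim.** For each parent $\sigma'$ arising in step 1, let $V(\sigma')$ be the largest value of $F$ among its candidates. For each address $\sigma=(\sigma',(t+1,e,z))$ of day $t+1$, consider the candidates $v$ with parent $\sigma'$ that satisfy
$$F(v)\ge V(\sigma')-z\delta_e. \tag{5}$$
Store at $\sigma$ one with the highest floor, and record that floor as $\beta(\sigma)$.

Finally, append every price to every word stored on day $T-1$, and return the best result.

The next lemma shows that candidates with the same parent differ, as far as the future is concerned, only in their floors.

**Lemma 3.8.** *Let $v$ be a candidate of length $t+1$. Suppose its parent has cuts $y_1,\ldots,y_h$ and recorded prices $\beta_1,\ldots,\beta_h$. Then these cuts are live at $t+1$, and every $x\le t$ that is live at $t+1$ satisfies*
$$m_v(x,t+1)=\begin{cases}\beta_j,& y_{j-1}\le x<y_j\text{ with }j\le h,\\ \text{the floor of }v,& x\ge y_h.\end{cases}$$

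*Proof.* We use induction on $t$. Let $v=up$, where $u$ is stored at an address with cuts $y_1,\ldots,y_m$. If $t\ge1$ then $u$ was a candidate in the previous round. So for all $j\le m$,
$$m_u(x,t)=\beta_j\quad\text{whenever } y_{j-1}\le x<y_j\text{ and }x\text{ is live at }t. \tag{6}$$
For $t=0$ this is vacuous. Taking $x=y_{j-1}$ in (6) shows $\beta_1\le\cdots\le\beta_m$.

Since $y_h$ is live at $t+1$, Lemma 3.2 shows that all earlier cuts are too. Also $\beta_j\le p$ for $1\le j\le h$, so the formula for $x<y_h$ follows from (6).

It remains to show that $m_v(x,t+1)$ is the same for all $x\in[y_h,t]$ live at $t+1$. By the maximality of $h$, one of the following cases holds.

*Case 1: $h=m$.* The only such day is $x=t$.

*Case 2: $h<m$ and $\beta_{h+1}>p$.* Then $m_u(y_h,t)>p$, so all these minima equal $p$.

*Case 3: $h<m$ and $y_{h+1}$ is not live at $t+1$.* By Lemma 3.2, no day in $[y_{h+1},t]$ is live at $t+1$. By (6), all these minima equal $\min\{\beta_{h+1},p\}$. ∎

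### 3.3 Analysis of the Algorithm

Fix an optimal word $u^*$. The *weight* $w(\tau)$ of a term is what it earns on $u^*$, and $w(Z)$ is the total weight of a set $Z$ of terms. Define
$$W(t)=\frac{F^*}{T}+\sum_{\tau:\,t_\tau=t}w(\tau),\qquad W(B)=\sum_{t\in B}W(t).$$
The total of $W$ over all days is $2F^*$. We first discard a few terms, so that no chain of nested blocks carries too much anchored weight.

**Lemma 3.9.** *There is a set of "retained" terms, of total weight at least $(1-1/k)F^*$, with the following property. If $w_x$ is the total weight of retained terms having $x$ as an anchor, then for every day $t$,*
$$\sum_{x:\,t\in B(x)}\frac{w_x}{W(B(x))}\le qk. \tag{7}$$

*Proof.* Let $\hat w_x$ be the total weight of all terms having $x$ as an anchor. Let $\lambda(t)$ be the left side of (7) with $\hat w_x$ in place of $w_x$. Then
$$\sum_tW(t)\lambda(t)=\sum_x\hat w_x\le qF^*.$$
The days with $\lambda(t)>qk$ therefore have total $W$ at most $F^*/k$. Discard the terms of those days and retain the rest.

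Now fix $t$, and suppose the sum in (7) is positive. Among the $x$ that contribute to it, choose one with the smallest home. That home contains the day $t'$ of some retained term. The homes of all contributing days contain $t$, so they are nested and all contain $t'$. The sum is thus at most $\lambda(t')\le qk$. ∎

For $y<t$, let $A(y,t)$ be the total weight of the retained terms that have $t_\tau\ge t$ and an anchor in $[y,t)$. This is the future gain that depends on a stack entry running from $y$ to $t$.

For each day $y\ge1$, put
$$e(y)=\lfloor\log_2(T\,W(B(y))/U)\rfloor,\qquad \delta(y)=\delta_{e(y)}.$$
Since $U/T\le W(B(y))\le2TU$, we have $0\le e(y)\le E$. Moreover,
$$\frac{W(B(y))}{2kK}<\delta(y)\le\frac{W(B(y))}{kK}. \tag{8}$$
Each block is the home of fewer than $R$ positive days, and each of the $D$ levels has total $W$ equal to $2F^*$. Hence
$$\sum_{y=1}^{T-1}\delta(y)\le\frac{2F^*}{k}. \tag{9}$$

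Call a sequence of integer triples $((y_h,e_h,z_h))_{h=1}^m$ *regular at $t$* if the days $0<y_1<\cdots<y_m=t$ are live at $t$ and, for all $h$,
$$e_h=e(y_h),\qquad 0\le z_h\le1+\frac{A(y_{h-1},y_h)}{\delta(y_h)}. \tag{10}$$
The empty sequence is regular at $0$.

**Lemma 3.10.** *Every sequence that is regular at $t$ is an address of day $t$.*

*Proof.* Assume $t\ge1$. By Lemma 3.2, $B(y_0)\supseteq\cdots\supseteq B(y_m)$, so the $e_h$ are nonincreasing. It remains to bound $\prod_h(z_h+1)$. Define
$$\rho_h=\frac{W(B(y_{h-1}))}{W(B(y_h))}\ge1,\qquad \alpha_h=\sum_{\substack{y_{h-1}\le x<y_h\\ x\text{ live at }t}}\frac{w_x}{W(B(x))}.$$
The product of the $\rho_h$ telescopes, and is at most $2F^*/(F^*/T)=2T$. By (7), $\sum_h\alpha_h\le qk$.

Consider a term counted in $A(y_{h-1},y_h)$, with anchor $x\in[y_{h-1},y_h)$. The day $x$ is live at the term's day, and so also at $y_h$. Lemma 3.2 gives $B(y_h)\subseteq B(x)$, so $x$ is live at $t$. Applying the lemma again gives $B(x)\subseteq B(y_{h-1})$. Therefore
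$$A(y_{h-1},y_h)\le\alpha_h\,W(B(y_{h-1})).$$
Together with (8) and (10), this yields
$$z_h+1\le2+2kK\alpha_h\rho_h\le2\rho_h(1+kK\alpha_h).$$
We pad the factors $1+kK\alpha_h$ with ones to obtain $K$ factors, and apply the inequality of arithmetic and geometric means:
$$\prod_h(z_h+1)\le2^K\cdot2T\cdot\Big(1+k\sum_h\alpha_h\Big)^K\le Q.\qquad∎$$

We can now give the exchange argument.

**Lemma 3.11.** *The algorithm returns a word with $F\ge(1-3/k)F^*$.*

*Proof.* For each day $t$ we construct a word $u$, stored at a regular address of day $t$, and a set $Z$ of retained terms. The set $Z$ consists of terms whose weight is already accounted for, and it includes every retained term with $t_\tau<t$. We maintain two properties:

- **(a)** $F(u)\ge w(Z)-\sum_{y=1}^t\delta(y)$.
- **(b)** $m_u(x,t)\ge m_{u^*}(x,t)$ for every anchor $x<t$ of every retained term outside $Z$.

For $t=0$, take the empty word and $Z=\emptyset$.

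Given $u$ and $Z$ on day $t$, let $v$ be $u$ followed by $u^*_t$. By (b) and monotonicity, each retained term of day $t$ outside $Z$ earns at least its weight on $v$. Add these terms to $Z$. All other earnings are nonnegative, so
$$F(v)\ge w(Z)-\sum_{y=1}^t\delta(y). \tag{11}$$
Property (b) holds for $v$ at $t+1$, because $v$ and $u^*$ offer the same price on day $t$.

If $t=T-1$, then $Z$ contains all retained terms and $v$ is among the words compared at the end. The lemma follows from (9), (11) and Lemma 3.9.

Otherwise $v$ is a candidate. Let $\sigma'$ be its parent, and let $y$ be the last cut of $\sigma'$, with $y=0$ if $\sigma'$ is empty. Put
$$\Delta=V(\sigma')-F(v)\ge0.$$
In each case below we choose $z$ with $0\le z\le1+A(y,t+1)/\delta(t+1)$. The cuts of $\sigma'$ are live at $t+1$ by Lemma 3.8, so $(\sigma',(t+1,e(t+1),z))$ is regular at $t+1$. By Lemma 3.10 it is an address, and the algorithm stores some word $u'$ there.

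Every retained term outside $Z$ now has its day at or after $t+1$, so its anchors $x\le t$ are live at $t+1$. By Lemma 3.8, the words $u'$ and $v$ have equal minima at such anchors with $x<y$. At such anchors with $x\ge y$, their minima are their respective floors.

*Case 1: $\Delta\le A(y,t+1)$.* Choose $z=\lceil\Delta/\delta(t+1)\rceil$. Then $v$ satisfies (5), so the floor of $u'$ is at least that of $v$. This gives (b) for $u'$. Also
$$F(u')\ge V(\sigma')-z\delta(t+1)\ge F(v)-\delta(t+1),$$
which together with (11) gives (a).

*Case 2: $\Delta>A(y,t+1)$.* Choose $z=0$, so that
$$F(u')=V(\sigma')>F(v)+A(y,t+1).$$
Add to $Z$ all terms counted in $A(y,t+1)$. The increase in $F$ covers their weight, so (a) holds. The retained terms still outside $Z$ have no anchor in $[y,t+1)$, so (b) holds as well. ∎

*Completing the proof of Theorem 2.3.* Run the algorithm for each of the $k$ offsets, keep the word with the largest $F/T$, and pad it as in Lemma 3.4. The cycle has length $O(L)$ by (2). By Lemmas 3.4 and 3.11, its value is at least
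$$\frac{(1-4q/k)(1-3/k)}{1+3/k}\,\mathsf{OPT}\ge\Big(1-\frac{4q+6}{k}\Big)\mathsf{OPT}\ge(1-\varepsilon)\mathsf{OPT}.$$

For the running time, note that $32(1+qk^2)^2\le k^9$. Lemma 3.7, (2) and $R=k^k$ give
$$S\le8T^4k^{9RD}\le8(RkL)^4\,k^{18R}\,L^{9R/k}.$$
Each day produces at most $nS$ candidates, and each candidate needs at most $N$ new gain evaluations. In the trimming step it suffices to keep the best candidate for each parent and floor, so each address examines at most $n$ candidates. The total work is $nNS$ times a fixed polynomial in $T$, $K$ and $k$, which is the claimed bound. ∎

## 4 Time-Varying Gains

Subsections 3.2 and 3.3 allow a different gain function for every term. Stationarity was needed only in the reduction, where we were free to insert days.

Consider a horizon of $H$ days with known gain functions $g_{i,t}$ that satisfy Definition 2.1. For example, $g_{i,t}$ may be a reference-monotone purchase probability multiplied by $1-\lambda_tv\ge0$, where $v$ is the discount and $\lambda_t$ is the daily shadow price of Baek et al. [2025]. Let $\mathsf{OPT}_H$ be the optimal total gain. Let $\mathsf{OPT}_H^\varepsilon\le\mathsf{OPT}_H$ be the optimum after every memory length $\ell$ is replaced by $\lfloor(1+\varepsilon)\ell\rfloor$.

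**Theorem 4.1 (proven in Appendix C).**

1. *For fixed $q$ and $\varepsilon\in(0,1/2]$, a sequence with total gain at least $(1-\varepsilon)\mathsf{OPT}_H^\varepsilon$ can be found in time $nNH\cdot L^{O(1)}$.*
2. *Suppose the gain on day $t$ is $\sum_{\ell=1}^L\mu_\ell\,g_t(r_t(\ell),p_t)$, where each $g_t$ is a gain function and $\mu_1\ge\cdots\ge\mu_L\ge0$. Then that sequence earns at least $(1-3\varepsilon)\mathsf{OPT}_H$.*
3. *Unless P = NP, the general time-varying problem has no polynomial-time approximation scheme, even for $q=1$.*

Part 2 includes uniform and truncated geometric distributions of the memory length.

## 5 Conclusion

With one memory length, optimal promotion cycles are simple and can be computed exactly. A second memory length makes exact optimization strongly NP-hard. Arbitrarily many memory lengths still admit an approximation scheme, provided gains are stationary, nonnegative and reference-monotone, and each type consults a bounded number of windows.

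The exponent of our scheme is far too large for direct deployment. We do not know whether it can be made polynomial in $1/\varepsilon$, or independent of $\varepsilon$. We also leave open the case of a single gain function that combines unboundedly many windows.

## A Proof of Theorem 2.4

We reduce from 3-colorability, which is NP-complete [Garey et al., 1976]. Along an increasing price sequence, the two references are the prices of $1$ and $\ell$ days ago. These are the left and upper neighbors of the current day when days are written in rows of length $\ell$. Our grid encoding follows the grid tiling idea of Marx [2007]. The threshold gains that force an increasing sequence are similar to those in the tightness construction of Baek et al. [2025].

**A grid of constraints.** Let the graph have vertices $1,\ldots,\ell$, with $\ell\ge2$. Number the cells of an $\ell\times\ell$ grid $1,\ldots,M=\ell^2$, row by row. A *label* is an ordered pair of colors, and we identify the nine labels with $0,\ldots,8$. Define three kinds of tests with values in $\{0,1\}$.

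- For $t\ge2$, let $a_t(x,y)=1$ if cell $t$ begins a row or the labels $x,y$ have the same first color.
- For $t>\ell$, let $b_t(x,y)=1$ if the labels $x,y$ have the same second color.
- For the cell $t$ in row $i$ and column $j$, let $c_t(y)=1$ unless $i=j$ and the colors of $y$ differ, or $ij$ is an edge and they agree.

Labels $y_1,\ldots,y_M$ pass all the tests $a_t(y_{t-1},y_t)$ and $b_t(y_{t-\ell},y_t)$ exactly when the first color is constant on each row and the second is constant on each column. The tests $c_t(y_t)$ then say that these two colorings agree and are proper. So all tests can be passed if and only if the graph is 3-colorable.

To obtain monotone functions, put
$$\phi_t(x,y)=a_t(x,y)+x,\qquad\psi_t(x,y)=b_t(x,y)+x,$$
$$\theta_t(y)=c_t(y)+\big(\mathbb 1(t<M)+\mathbb 1(t\le M-\ell)\big)(8-y).$$
These are nonnegative, and $\phi_t,\psi_t$ are weakly increasing in $x$. The linear terms cancel in the score
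$$\Phi(y_1,\ldots,y_M)=\sum_t\theta_t(y_t)+\sum_{t\ge2}\phi_t(y_{t-1},y_t)+\sum_{t>\ell}\psi_t(y_{t-\ell},y_t),$$
which equals $8(2M-1-\ell)$ plus the number of tests passed. Hence $\max\Phi$ decides 3-colorability.

**The pricing instance.** Prices are the pairs $(t,y)$ of a cell and a label, ordered lexicographically. Only their order matters. For a function $f(x,y)$ and a cell $s$, define
$$f^{[s]}((s',x),y)=\begin{cases}0,&s'<s,\\ f(x,y),&s'=s,\\ f(8,y),&s'>s.\end{cases}$$
Define a *clock* by $\kappa(s,1)=2\cdot\mathbb 1(s=M)$ and $\kappa(s,t)=\mathbb 1(s\ge t-1)$ for $t\ge2$. Let $\Lambda=36M(M+1)$. For a reference $r$ in cell $s$, the types with memory lengths $1$ and $\ell$ have gains
$$g_1(r,(t,y))=\Lambda\kappa(s,t)+\theta_t(y)+\phi_t^{[t-1]}(r,y),\qquad g_2(r,(t,y))=\psi_t^{[t-\ell]}(r,y).$$
The $\phi$ term is taken to be zero for $t=1$, and the $\psi$ term is zero for $t\le\ell$. Both functions are nonnegative and reference-monotone, with polynomially bounded integer values. Apart from the clock, a day earns at most $17+9+9=35$.

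**Optimal cycles.** Call a day a *restart* if its cell is $1$ and the previous day's cell is $M$. The clock equals $2$ on restarts and is at most $1$ on other days. Cut a cycle just before each restart. Each resulting segment begins in cell $1$ and ends in cell $M$. Call it *perfect* if its cells are exactly $1,2,\ldots,M$ in order.

An imperfect segment either skips a cell upward, in which case the clock is $0$ on that day, or has length at least $M+1$. In both cases its average clock is at most $1+1/(M+1)$. The same bound holds for a cycle without restarts. The average gain is then at most
$$\Lambda\Big(1+\frac1{M+1}\Big)+35<\Lambda\Big(1+\frac1M\Big).$$

Prices increase within a perfect segment, so for $t>\ell$ the reference of the second type is $(t-\ell,y_{t-\ell})$. A perfect segment thus earns exactly $\Lambda(M+1)+\Phi(y_1,\ldots,y_M)$. Any perfect segment can be repeated, so
$$M\cdot\mathsf{OPT}=\Lambda(M+1)+\max\Phi.$$
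This proves strong NP-hardness. The right side is an integer of size $O(M^3)$, so a fully polynomial scheme would determine it exactly in polynomial time. ∎

## B Proof of Proposition 2.5

**The guarantee.** Group the types by the interval $(2^{j-1},2^j]$ containing their memory length, for $j=0,\ldots,\lceil\log_2L\rceil$. In an optimal cycle, some group $I$ contributes at least $\mathsf{OPT}/(1+\lceil\log_2L\rceil)$. Let $\ell=2^j$ be the upper end of its interval.

Insert $\bar p$ after every price of the cycle. The $\ell$ days preceding an original price now contain only $\lfloor\ell/2\rfloor$ original prices, which is fewer than any memory length in $I$. So a single customer with memory length $\ell$ and gain $\sum_{i\in I}g_i$ yields, on average, at least half of the group's contribution.

By Theorem 4.5 of Baek et al. [2025], some ℓ-up-1-down cycle does at least as well for this customer. The actual types in $I$ have memory lengths at most $\ell$, so under that cycle their references and gains are at least as high. The other types contribute nonnegatively.

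**The instance.** Let $L=2^J-1$ and $\mathcal P=\{1,\ldots,J+1\}$. For $j=1,\ldots,J$, type $j$ has memory length $2^j-1$ and gain
$$g_j(r,p)=2^j\cdot\mathbb 1(p=J+1-j\text{ and }r>p).$$
On day $t=1,\ldots,2^J$ of a cycle, offer $J+1-j$, where $2^j$ is the largest power of two dividing $t$. The preceding $2^j-1$ prices are higher. Type $j$ therefore pays on at least a $2^{-j-1}$ fraction of the days, so $\mathsf{OPT}\ge J/2$.

In an ℓ-up-1-down cycle of length $c$, each price occupies at most one run. Type $j$ can pay only on the first day of its run, and only if $2^j\le c$. One period thus earns less than $2c$, and the value is less than $2\le4\,\mathsf{OPT}/J$. ∎

## C Proof of Theorem 4.1

**Part 1.** Use the construction of Subsection 3.1 with the lengthened memories $\ell'=\lfloor(1+\varepsilon)\ell\rfloor$, and with $2L$ in place of $L$. For each offset and each of the $T$ possible shifts, partition the integers into intervals of length $T$. Every interval that meets the horizon defines a calendar problem. We create terms only for days of the horizon, using the gain functions of those days.

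Under a random offset and shift, each pair $(t,i)$ becomes a term with probability at least $1-4q/k$, by the counting in Lemma 3.4. Its windows lie inside the lengthened windows. So for some offset and shift, the optima of the calendar problems sum to at least $(1-4q/k)\mathsf{OPT}_H^\varepsilon$.

Solve each calendar problem with the algorithm and concatenate the words. Reset the prices before day $0$ to $\bar p$, which can only raise minima. Each anchored window contains the true window of length $\ell$. This is immediate at level $0$. At level $j\ge1$, (3) and (4) give
$$t-x(t,\ell')\ge\ell'+1-s_j>(1+\varepsilon)\ell-2\ell/k\ge\ell.$$
The true gain is therefore at least the total earned by the terms. By Lemma 3.11, the best sequence over all offsets and shifts earns at least
$$(1-3/k)(1-4q/k)\mathsf{OPT}_H^\varepsilon\ge(1-\varepsilon)\mathsf{OPT}_H^\varepsilon.$$
We solve $O(H+L)$ calendar problems in total, which gives the running time.

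**Part 2.** It suffices to show that $\mathsf{OPT}_H^\varepsilon\ge(1-2\varepsilon)\mathsf{OPT}_H$. Fix a price sequence and a day $t$. The function $f(\ell)=g_t(r_t(\ell),p_t)$ is nonnegative and nonincreasing on $\{1,\ldots,2L\}$. We claim that
$$\sum_{\ell=1}^L\mu_\ell f(\ell')\ge(1-2\varepsilon)\sum_{\ell=1}^L\mu_\ell f(\ell).$$
By linearity it is enough to check $f(\ell)=\mathbb 1(\ell\le c)$ for positive integers $c$. The case $c>L$ follows from the case $c=L$.

For $c\le L$, the lengths with $\ell'\le c$ are those with $\ell<(c+1)/(1+\varepsilon)$. They form an initial segment of $\{1,\ldots,c\}$ of size at least
$$\frac{c-\varepsilon}{1+\varepsilon}\ge(1-2\varepsilon)c.$$
Since $\mu$ is nonincreasing, the claim follows. Summing it over the days of an optimal sequence proves Part 2.

**Part 3.** Maximum independent set in graphs of maximum degree three has no polynomial-time approximation scheme unless P = NP [Alimonti and Kann, 2000]. Given such a graph, let its $H$ vertices be the days, let $m$ be its number of edges, and let $\alpha$ be its independence number. Prices are the pairs $(t,y)$ with $t$ a day and $y\in\{0,1\}$, ordered lexicographically. The gain on day $t$ is
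$$\mathbb 1\big(p_t=(t,0)\big)+\sum_{\substack{s<t\\ st\text{ an edge}}}\Big(1-\mathbb 1\big(p_t=(t,0)\text{ and }r_t(t-s)\le(s,0)\big)\Big).$$
Each summand is a gain function with one window.

For any sequence, let $I=\{t:p_t=(t,0)\}$, and let $m_I$ be the number of edges inside $I$. Those edges earn nothing, so the total gain is at most $m+|I|-m_I$. Deleting one endpoint of each such edge leaves an independent set of size at least $|I|-m_I$.

Conversely, for an independent set $I$, the increasing sequence $p_t=(t,\mathbb 1(t\notin I))$ earns $m+|I|$. Hence $\mathsf{OPT}_H=m+\alpha$.

Finally, $m\le3H/2$ and $\alpha\ge H/4$, so $m\le6\alpha$. A $(1-\varepsilon)$-approximate sequence would therefore give an independent set of size at least $(1-7\varepsilon)\alpha$. ∎
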